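# Exactness of Truncated Carleman Moment Propagation for Stochastic Polynomial Systems by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time polynomial system of degree $d$ whose random coefficients are independent and identically distributed in time and independent of the initial state. Pruekprasert et al. (2020) proved that its moment equations, truncated at order $N$, return the exact $j$th moment at time $t$ whenever $j\le N$ and $jd^t\le N$. Their proof expands the truncation error into nested sums and shows that every term vanishes. We give a short induction that never computes the error and needs only those expectations that define the truncated system. If these expectations also exist up to order $jd^t$, the known error bounds follow by subtracting two truncated systems. We also correct a misplaced square in the accompanying tail bound, and show by an example that the exactness threshold cannot be improved in general.

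## 1. Introduction

The moments of a stochastic system give a way to bound the probability that its state leaves a safe region. For polynomial dynamics, Carleman linearization provides linear equations for these moments. The equations are usually not closed, because each moment depends on higher ones. In practice, one discards all moments above some order $N$, and must then determine what has been lost.

The central result of Pruekprasert et al. (2020, Section 3.2) is that low moments lose nothing for a while. For a system of degree $d$ with independent, identically distributed coefficients that are independent of the initial state, a retained moment of order $j$ is exact at time $t$ if $jd^t\le N$. Their proof, which is kept in the extended version (Pruekprasert et al., 2022, Proposition 4.1), has three stages after the moment equations have been derived:

1. The true moment and its approximation are each unrolled into a $t$-fold sum of matrix products.
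2. Their difference is split into $t$ nested sums, according to the first index that exceeds $N$.
3. An argument on index sequences locates a zero factor in every product of every sum.

Their error bounds come from regrouping the same expansion.

In this paper, we replace all three stages by one induction, whose step is a single line of equalities. The true and truncated equations of order $j$ coincide when $jd\le N$, and they involve only orders up to $jd$. Hence agreement up to order $r\le N$ at one time gives agreement up to order $r/d$ at the next. We then reverse the original order of deduction and obtain the error formula from exactness: a true moment is the output of a larger truncated system, so the error is given by a difference of two matrix powers. For completeness, we include the tail bound of the same paper in corrected form. We claim no simplification of that bound, which is a direct use of Chebyshev's inequality.

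The representation of polynomial recursions by powers of a transfer matrix was studied by Rabinovich et al. (1996) and Berkolaiko et al. (1998). Forets and Pouly (2017) bounded the truncation error for deterministic continuous-time systems, and Jasour et al. (2021) obtained closed moment equations for a class of stochastic systems. Apart from the two papers of Pruekprasert et al., the closest work is that of Wu and Li (2026, Section 2.1). On the way to a convergence theorem for stable deterministic quadratic maps, they write a one-step error recursion and note that new error enters only at orders $j$ with $2j>N$. Our induction step rests on the same observation in degree $d$. The induction itself follows the familiar domain-of-dependence reasoning for difference schemes (Courant et al., 1928). Our contribution is thus a simpler route to known statements.

Section 2 derives the moment equations. Section 3 proves exactness, followed by the error and tail bounds. Section 4 contains two examples, and Section 5 concludes.

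**Notations.** The set $\mathbb N$ contains $0$. The Kronecker powers of a vector $z$ are $z^{[0]}=1$ and $z^{[k]}=z^{[k-1]}\otimes z$. An expectation *exists* if all entries of the random vector or matrix are integrable.

## 2. Linearization of Stochastic Polynomial Systems

This section recalls the setting and the moment equations of Pruekprasert et al. (2020), with their derivation, so that no outside result is needed later.

### 2.1 System and Assumptions

Let $d\in\mathbb N$, and let the state $x(t)\in\mathbb R^n$ satisfy

$$
x(t+1)=\sum_{i=0}^{d}F_i(t)\,x^{[i]}(t),\qquad x(0)=x_0, \tag{1}
$$

where $x_0$ and the matrices $F_i(t)\in\mathbb R^{n\times n^i}$ are random. Write $F(t)=[F_0(t)\ \cdots\ F_d(t)]$. The following assumptions are in force throughout.

**Assumption 1.** The random elements $x_0,F(0),F(1),\dots$ are mutually independent.

**Assumption 2.** All $F(t)$ have the same distribution.

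The entries of a single $F(t)$ may depend on each other arbitrarily.

### 2.2 Equations for Powers and Moments

Take the $j$th Kronecker power of (1) and multiply out, using $(Au)\otimes(Bv)=(A\otimes B)(u\otimes v)$. The result is

$$
x^{[j]}(t+1)=\sum_{k=0}^{jd}A_{j,k}(t)\,x^{[k]}(t),
\qquad
A_{j,k}(t)=\sum_{\substack{0\le i_1,\dots,i_j\le d\\ i_1+\dots+i_j=k}}F_{i_1}(t)\otimes\cdots\otimes F_{i_j}(t), \tag{2}
$$

with $A_{0,0}(t)=1$. Whenever the expectations exist, put

$$
m_j(t)=\mathbb E[x^{[j]}(t)],\qquad E_{j,k}=\mathbb E[A_{j,k}(t)].
$$

By Assumption 2, $E_{j,k}$ does not depend on $t$. The sum defining $A_{j,k}(t)$ is empty for $k>jd$, so

$$
E_{j,k}=0\qquad\text{for }k>jd. \tag{3}
$$

The state $x(t)$ is a function of $x_0,F(0),\dots,F(t-1)$, and is therefore independent of $A_{j,k}(t)$. A product of two independent integrable random variables is integrable, and its expectation factors. Thus (2) gives

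$$
m_j(t+1)=\sum_{k=0}^{jd}E_{j,k}\,m_k(t), \tag{4}
$$

where the left side exists as soon as all expectations on the right do.

## 3. Exactness and Error of the Truncation

We first define the truncated system and prove that its low moments are exact. The error bounds are then derived from this fact.

### 3.1 The Truncated System and Its Exact Moments

Call $N\in\mathbb N$ *admissible* if $m_j(0)$ and $E_{j,k}$ exist for all $j,k\le N$. This is precisely what is needed to define the *truncated system*

$$
\widetilde x_j(t+1)=\sum_{k=0}^{N}E_{j,k}\,\widetilde x_k(t),\qquad \widetilde x_j(0)=m_j(0),\qquad 0\le j\le N. \tag{5}
$$

Pruekprasert et al. (2020) take the existence of all moments for granted, so every $N$ is admissible in their setting.

**Proposition 1 (Exactness).** *Let $N$ be admissible, $0\le j\le N$, and $t\in\mathbb N$. If $jd^t\le N$, then $m_j(t)$ exists and $\widetilde x_j(t)=m_j(t)$.*

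**Proof.** We use induction on $t$, for all $j$ at once. The case $t=0$ is the initial condition in (5). Assume the claim at time $t$, and let $jd^{t+1}\le N$, so that also $jd\le N$. Every $k\le jd$ satisfies $kd^t\le N$, so $m_k(t)$ exists and equals $\widetilde x_k(t)$. By (5), (3) and (4),

$$
\widetilde x_j(t+1)=\sum_{k=0}^{jd}E_{j,k}\,\widetilde x_k(t)=\sum_{k=0}^{jd}E_{j,k}\,m_k(t)=m_j(t+1).\qquad\square
$$

Assumption 2 serves only to make (5) time-invariant. Without it, the same proof applies with $\mathbb E[A_{j,k}(t)]$ in place of $E_{j,k}$, provided these expectations exist for all $t$ and all $j,k\le N$.

### 3.2 Error Bounds from Exactness

Fix $j\le N$ and $t\in\mathbb N$, and put $M=jd^t$. By Proposition 1, the error $e_j(t)=m_j(t)-\widetilde x_j(t)$ is zero if $M\le N$. It remains to consider $M>N$.

For admissible $L$, let $\mathbf E_L$ be the block matrix $[E_{a,b}]_{0\le a,b\le L}$. Write $(\mathbf E_L^t)_{j,k}$ for block $(j,k)$ of its $t$th power, understood to be zero when $k>L$. Choose any norm on each space $\mathbb R^{n^k}$, and give matrices and row vectors the induced operator norms.

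**Proposition 2 (Error bounds).** *Suppose that $M=jd^t>N$ is admissible. For $0\le k\le M$, let*

$$
\widetilde E_k=(\mathbf E_M^t)_{j,k}-(\mathbf E_N^t)_{j,k},
$$

*and let $v_{k,i}$ be the $i$th row of $\widetilde E_k$. Then*

$$
e_j(t)=\sum_{k=0}^{M}\widetilde E_k\,m_k(0). \tag{6}
$$

*For $J\subseteq\{0,\dots,M\}$ with complement $J^c$, put $\xi_J=\max_{k\in J^c}\|m_k(0)\|$, an empty maximum being $0$. Then*

$$
\|e_j(t)\|\le \xi_\emptyset\sum_{k=0}^{M}\|\widetilde E_k\|, \tag{7}
$$

*and, for every $J$ and every coordinate $i$,*

$$
|(e_j(t))_i|\le\Big|\sum_{k\in J}v_{k,i}\,m_k(0)\Big|+\xi_J\sum_{k\in J^c}\|v_{k,i}\|. \tag{8}
$$

**Proof.** The solution of (5) is $\widetilde x_j(t)=\sum_{k\le N}(\mathbf E_N^t)_{j,k}\,m_k(0)$. By Proposition 1 with truncation limit $M$, the same expression with $M$ in place of $N$ equals $m_j(t)$. Subtraction gives (6).

The triangle inequality applied to (6) gives (7). For (8), take row $i$ of (6), keep the terms with $k\in J$ together, and bound each other term by $\xi_J\|v_{k,i}\|$. $\square$

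These are the bounds of Pruekprasert et al. (2020), with the same coefficient matrices. Their $\widetilde E_k$ is the sum of those products $E_{j,j_1}E_{j_1,j_2}\cdots E_{j_{t-1},k}$ in which some index exceeds $N$. By (3), a nonzero product has no index above $M$, so that sum equals our difference of matrix powers. This comparison is not used in any of our proofs.

### 3.3 Tail Probability Bound

The error bounds are used for safety analysis as follows. Let $N\ge2$ be admissible, suppose that $x(t)$ has finite second moments, and let $\|\cdot\|$ be the Euclidean norm. A subscript $(i,i)$ denotes the coordinate of a second moment that corresponds to $x_i(t)^2$. Suppose that

$$
\|e_1(t)\|\le\varepsilon,\qquad |(e_1(t))_i|\le\varepsilon_i,\qquad |(e_2(t))_{i,i}|\le\varepsilon_{i,i}\qquad(1\le i\le n),
$$

for instance by Propositions 1 and 2.

**Proposition 3 (Tail bound).** *Under these conditions, every $\alpha>\varepsilon$ satisfies*

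$$
\mathbb P\big(\|x(t)-\widetilde x_1(t)\|\ge\alpha\big)\le
\frac{\sum_{i=1}^n\Big[(\widetilde x_2(t))_{i,i}+\varepsilon_{i,i}-\big(\max\{0,\,|(\widetilde x_1(t))_i|-\varepsilon_i\}\big)^2\Big]}{(\alpha-\varepsilon)^2}. \tag{9}
$$

**Proof.** We follow Pruekprasert et al. (2020). The event in (9) implies $\|x(t)-m_1(t)\|\ge\alpha-\varepsilon$. By Chebyshev's inequality, its probability is at most

$$
(\alpha-\varepsilon)^{-2}\sum_{i=1}^n\big(\mathbb E[x_i(t)^2]-\mathbb E[x_i(t)]^2\big).
$$

It remains to insert $\mathbb E[x_i(t)^2]\le(\widetilde x_2(t))_{i,i}+\varepsilon_{i,i}$ and $|\mathbb E[x_i(t)]|\ge\max\{0,|(\widetilde x_1(t))_i|-\varepsilon_i\}$. $\square$

In Pruekprasert et al. (2020, Section 3.3), the square is printed inside the maximum. The two versions agree when $\varepsilon_i\le|(\widetilde x_1(t))_i|$ for all $i$. Otherwise the printed version can fail, as Section 4.2 shows.

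## 4. Examples

Both examples are scalar and deterministic, so Assumptions 1 and 2 hold and every truncation limit is admissible.

### 4.1 Power Map

Let $d\ge2$, $x(t+1)=x(t)^d$, and $x_0=1$. Every true moment equals $1$. System (5) reads $\widetilde x_j(t+1)=\widetilde x_{jd}(t)$ if $jd\le N$, and $\widetilde x_j(t+1)=0$ otherwise. By induction on $t$,

$$
\widetilde x_j(t)=\begin{cases}1,& jd^t\le N,\\ 0,& jd^t>N.\end{cases}
$$

For this system, the condition in Proposition 1 is therefore also necessary.

### 4.2 Quintic Map

Let $x(t+1)=f(x(t))$ with $f(z)=z^3+z^4-z^5$, and take $x_0=0$, $N=2$, and $t=1$. We have

$$
f(z)^2=z^6+2z^7-z^8-2z^9+z^{10}.
$$

Neither $f$ nor $f^2$ has a term of degree at most $2$, so $\widetilde x_1(1)=\widetilde x_2(1)=0$. For $j=1,2$, the numbers $\widetilde E_k$ are the coefficients of $f(z)^j$. Moreover, $\xi_\emptyset=1$ because $m_0(0)=1$. Bound (7) thus yields $\varepsilon=\varepsilon_1=3$ and $\varepsilon_{1,1}=7$.

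With the square inside the maximum, the numerator of (9) would be $7-9=-2$, giving a negative upper bound on a probability. The numerator in Proposition 3 is $7$.

## 5. Conclusion

Under Assumptions 1 and 2, exactness of the retained moments for $jd^t\le N$ follows from the moment equations by one induction on time, whenever the truncated system is defined. No expansion of the error is required. Applying the same result at the larger limit $jd^t$, when that limit is admissible, gives the error formula and its bounds.
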